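# Büchi automata augmented with distance constraints: folding linear-time runs and deciding emptiness up to a tolerance, in dimension at least two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Büchi automata whose inputs describe finitely many points moving in $\mathbb R^d$. Their transitions put rational lower and upper bounds on Euclidean distances, possibly between positions at different times. Exact emptiness is undecidable, so we ask for emptiness up to a tolerance $\theta$. An algorithm must report, correctly, either that the automaton is empty or that it is nonempty once every bound is loosened by the factor $\theta$. Neither space nor time is bounded, and an object at rest stays exactly at rest.

For linear time and $d\ge2$, this problem is decidable for every rational $\theta>1$. It is PSPACE-complete when $\theta=1+1/N$ with $N$ in unary. The reason is a folding theorem: every motion of finitely many points can be reproduced in a bounded ball, with short distances almost unchanged and long distances remaining long.

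In contrast, for every rational $\theta\ge1$, the problem is undecidable on the line, over branching time in every dimension, and in every dimension once a compass direction is available.

**Keywords:** Büchi automata, Spatial constraints, Euclidean distance, Tolerance, Emptiness problem, Bounded model property, Polynomial space algorithm.

## 1 Introduction

This paper asks how much metric information can be added to an automaton with spatial constraints before its emptiness problem becomes undecidable.

Isli [15] augments Büchi automata with qualitative constraints on regions, cardinal directions and orientations. His emptiness procedure closes a finite tree with back nodes and identifies the features of each leaf with those of its back node. It therefore searches for a model with finitely many concrete values. Such a model need not exist: an object that moves north at every step has none.

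With distances, even decidability is lost, because an object taking unit steps along a straight line is a counter. That counter relies on perfect precision, however, and spatial knowledge is rarely precise. We determine what happens under an arbitrarily small relative tolerance.

Our first result is geometric (Theorem 1). Consider any sequence of snapshots of at most $n$ points in $\mathbb R^d$, where $d\ge2$. It can be folded into a ball of radius $re^{O(n^3/\varepsilon)}$. Within a snapshot, distances up to $r$ change by a factor of at most $e^\varepsilon$, and larger distances remain at least $e^{-\varepsilon}r$. Points that did not move still do not move. The radius does not depend on the length of the sequence.

Our second and main result follows from it (Theorem 2). For linear time and $d\ge2$, emptiness up to the tolerance $1+1/N$ is PSPACE-complete, with $N$ in unary. Moreover, if the automaton is nonempty, its relaxation accepts an ultimately periodic sequence of positions. Thus the finite models sought in [15] do exist here, up to the tolerance.

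Our third result is that none of the hypotheses can be dropped (Theorem 3). Without a tolerance, the problem is undecidable. On the line, on trees, or with a compass, it is undecidable however large the tolerance is. In particular, the plane is easier than the line.

The general decidability results for constraint automata and related logics rest on a completion or amalgamation property of the concrete domain [2, 19], most recently in [4]. The order on the integers is treated in [5]. These results do not cover Euclidean distances. The decidable distance logics of [18] allow the metric space to be arbitrary.

On bounded domains, tolerance is known to give decidability by discretisation [1, 6, 7], and the last step of our algorithm is that argument. In general, tolerance need not remove undecidability [12]. What is new here is that the bound on the domain is proved rather than assumed.

The folding proof borrows three ideas:

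- absorbing excess length in oscillations, from Nash and Kuiper [22, 17];
- rotating with small distortion by a logarithmic spiral, from John [16];
- folding a ruler greedily, from Hopcroft, Joseph and Whitesides [13].

Steering a walker by imperceptible turns is also the idea of redirected walking [23]. The difficulty here is that several objects may separate, wait and meet again, at every scale.

## 2 Concrete domain

We write $|x|$ for the Euclidean norm and $B(x,r)$ for the closed ball. Norms of matrices and derivatives are operator norms.

**Definition 1 (distance domain).** The objects are the points of $\mathbb R^d$. There is a binary predicate $[a,b]$ for all rationals $0\le a\le b$, and also for $b=\infty$. It holds of $(x,y)$ if $a\le|x-y|\le b$.

**Definition 2 (relaxation).** For $\theta\ge1$, the $\theta$-relaxation of $[a,b]$ is $[a/\theta,\theta b]$.

The predicates $[0,b]$ and $[a,\infty]$ express "near" and "far". The predicate $[0,0]$ is equality, and relaxation leaves it unchanged. A stored position therefore never drifts.

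The following extra predicate is used only in Section 6.

**Definition 3 (compass).** A compass is a predicate $y-x\in\Gamma$. The set $\Gamma$ must contain a unit vector, and there must be a unit vector $u$ and a constant $\gamma>0$ such that $\langle v,u\rangle\ge\gamma|v|$ for all $v\in\Gamma$. Relaxation leaves a compass unchanged.

Every cardinal direction other than equality is a compass, in both the projection-based and the cone-shaped models.

## 3 Automata with distance constraints

We use the automata of [15] over this domain.

**Definition 4 (input, constraint).** Fix $k\ge1$ directions and finitely many features and propositions. An input assigns, at every node $w\in\{1,\dots,k\}^*$, a point to each feature and a truth value to each proposition. A chain $vg$ is a word $v$ of directions followed by a feature $g$. At $w$, it denotes the value of $g$ at $wv$. A constraint is a predicate applied to two chains.

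**Definition 5 (Büchi automaton).** An alternating Büchi automaton has finitely many states, an initial state and a set of accepting states. Each state has a transition formula, which is a positive Boolean combination of propositional literals, constraints and pairs (direction, state).

A run starts one copy of the automaton at the root. Each copy must satisfy its transition formula, using literals and constraints true at its node and the copies it sends to successors. The run is accepting if every infinite line of copies visits accepting states infinitely often. The automaton is nondeterministic if each transition sends exactly one copy in each direction.

Time is *linear* when $k=1$. We write $\mathcal A^\theta$ for $\mathcal A$ with all its predicates $\theta$-relaxed. Its language grows with $\theta$.

**Definition 6 ($\theta$-emptiness problem).** Given $\mathcal A$, output a true statement among "$\mathcal A$ is empty" and "$\mathcal A^\theta$ is nonempty".

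At least one of the statements is always true. For $\theta=1$, this is the ordinary emptiness problem.

## 4 Folding a sequence of snapshots into a bounded region

**Theorem 1 (folding).** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $n\ge1$, $r>0$ and $0<\varepsilon\le1$. Let $P_0,P_1,\dots$ be a finite or infinite sequence of subsets of $\mathbb R^d$, each with at most $n$ points. Then there are maps*
$$f_t:P_t\to B\big(0,\,re^{Cn^3/\varepsilon}\big)$$
*such that $f_{t-1}=f_t$ on $P_{t-1}\cap P_t$ and, for all $x,y\in P_t$,*
$$e^{-\varepsilon}\min(|x-y|,r)\ \le\ |f_t(x)-f_t(y)|\ \le\ e^{\varepsilon}|x-y|.\tag{1}$$

The plan is to shrink the whole space and then restore the local geometry around the points. We restore it first around clusters of $n$ points, then around clusters of $n-1$ points, and so on. Until the end of the proof, the sequence $(P_t)$ is finite. All implied constants are absolute.

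**Definition 7 (regular, tight).** A $C^2$ map $F:\mathbb R^d\to\mathbb R^d$ is *$(\delta,\kappa)$-regular* if, everywhere, $\det DF>0$ and the singular values of $DF$ lie in $[\kappa,e^\delta]$. It is *$\delta$-tight* on a set if these singular values are at least $e^{-\delta}$ on that set.

We use two facts about a $(\delta,\kappa)$-regular map $F$.

**(F1)** If $F$ is $\delta$-tight on $B(x,r)$, then for every $y$,
$$e^{-\delta}\min(|x-y|,r)\le|F(x)-F(y)|\le e^\delta|x-y|.$$
The upper bound is immediate. For the lower bound, recall Hadamard's theorem [10]: a $C^1$ self-map of $\mathbb R^d$ whose derivative has a uniformly bounded inverse is a diffeomorphism. So the preimage of the segment from $F(x)$ to $F(y)$ is a path from $x$ to $y$. Its initial part inside $B(x,r)$ has length at least $\min(|x-y|,r)$.

**(F2)** Let $0<\eta\le1/2$, and let $F'$ be $C^2$ with $\|DF'-DF\|\le\eta\kappa/2$. Then each singular value changes by a factor in $[1-\eta/2,1+\eta/2]$, and the determinant stays positive. Hence $F'$ is $(\delta+\eta,\kappa/2)$-regular, and it is $(\delta+\eta)$-tight wherever $F$ is $\delta$-tight.

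Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on $B(0,1/2)$ and to $0$ outside $B(0,1)$.

**Lemma 1 (surgery).** *There is an absolute constant $C_1$ such that the following holds. Let $\eta,\kappa\in(0,1/2]$, $\delta\in[0,1]$ and $K\ge(e^{1/\eta}/\kappa)^{C_1}$. Let $F$ be $(\delta,\kappa)$-regular, with $\|D^2F\|\le1/(Ks)$ on $B(c,Ks)$. Let $1\le\lambda\le e^\delta$ and $Q\in SO(d)$. Then there is a $(\delta+\eta,\kappa/4)$-regular map $F'$ such that:*

1. *$F'=F$ outside $B(c,Ks)$;*
2. *$F'(x)=F(c)+\lambda Q(x-c)$ on $B(c,s)$;*
3. *$\|D^2F'\|\le1/s$ on $B(c,Ks)$;*
4. *if $F$ is $\delta$-tight on $B(c,Ks)$, then $F'$ is $(\delta+\eta)$-tight there.*

**Proof:** Assume $c=F(c)=0$. Write $A=DF(0)=US$, with $U\in SO(d)$ and $S$ positive definite. We build a smooth path of matrices $H(\tau)$ from $\lambda Q$ to $A$, and put $\Phi(x)=H(\log|x|)\,x$. Then
$$D\Phi(x)=H\cdot\big(I+H^{-1}H'\,xx^{\mathsf T}/|x|^2\big).\tag{2}$$

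The path is constant for $\tau\le\log(C_2s)$, where $C_2$ is a large constant. It then runs through a few legs and becomes constant again.

A leg with parameters $(X,\nu)$, starting at $H_0$, is $H_0\exp(\varphi(\tau)X)$. Here $\varphi$ rises from $0$ to $1$ over an interval of length $T=1+2\|X\|/\nu$. It is flat at both ends, with $|\varphi'|\le2/T$ and $|\varphi''|=O(T^{-2})$. Along the leg, $\|H^{-1}H'\|\le\nu$.

The first leg leads from $\lambda Q$ to $\lambda U$, with $X$ skew-symmetric, $\|X\|\le\pi$ and $\nu=\eta/2$. If all singular values of $A$ are at least $e^{-\delta}$, we finish with the leg $(\log(S/\lambda),\eta/2)$. Otherwise we finish with the three legs
$$(-(\log2)I,\ \eta/2),\qquad(\log(S/\lambda),\ 1/2),\qquad((\log2)I,\ \eta/2).$$

The singular values of $H$ always lie in $[\kappa/2,e^\delta]$. On the only leg with $\nu=1/2$, they are at most $e^\delta/2$. By (2), $D\Phi$ has positive determinant and singular values in $[\kappa/4,e^{\delta+\eta}]$. In the first of the two cases, these values are also at least $e^{-\delta-\eta}$.

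Both $H'$ and $H''$ are $O(1)$, so $\|D^2\Phi(x)\|=O(1/|x|)$. Since $\Phi$ is linear on $B(0,C_2s)$, a large $C_2$ gives $\|D^2\Phi\|\le1/s$.

The legs have total length $O(1/\eta+\log(1/\kappa))$. Thus $\Phi(x)=Ax$ for $|x|\ge\rho/4$, where $\rho=s(e^{1/\eta}/\kappa)^{O(1)}$. Let $F'=\Phi$ on $B(0,\rho/2)$, and elsewhere let
$$F'(x)=F(x)+\chi(x/\rho)\,(Ax-F(x)).$$
The two formulas agree for $\rho/4\le|x|\le\rho/2$. For $\rho/2\le|x|\le\rho$, Taylor's theorem gives
$$\|DF'-DF\|=O(\rho/(Ks)),\qquad\|D^2F'\|=O(1/(Ks)).$$
For large $C_1$, we have $\rho\le Ks$, and these quantities are at most $\eta\kappa/2$ and $1/s$. The estimate in (F2) completes the proof. ∎

We call this a *surgery at $c$ of radius $s$ with matrix $\lambda Q$*, and we call $B(c,Ks)$ its *support*. We fix all choices in the proof once and for all. The result on the support then depends only on the parameters and on the restriction of $F$ to the support. We are also free to enlarge $C_1$.

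**Definition 8 ($j$-scheme).** A *$j$-scheme with parameters $(\delta,\kappa,R)$* is a sequence of $(\delta,\kappa)$-regular maps $F_t$, with $\|D^2F_t\|\le1/R$, such that:

- **(S1)** $F_{t-1}=F_t$ on $B(x,R)$ for every $x\in P_{t-1}\cap P_t$;
- **(S2)** $F_t$ is $\delta$-tight on $B(x,R)$ whenever $x\in P_t$ and this ball contains at least $j$ points of $P_t$.

**Lemma 2 (descent).** *Let $d\ge2$, $j\ge1$, $\delta\ge0$, $\eta>0$, $\delta+3\eta\le1$ and $0<\kappa\le1/2$. Let $K\ge(8e^{1/\eta}/\kappa)^{C_1}$ and $R=K^5r$. For every $(j+1)$-scheme $(F_t)$ with parameters $(\delta,\kappa,R)$, there is a $j$-scheme $(F'_t)$ with parameters $(\delta+3\eta,\kappa/32,r)$ such that $|F'_t-F_t|\le R$ everywhere.*

**Proof:** We use the scales
$$\ell=4Kr,\qquad G=4K\ell,\qquad W=K^2G,$$
which satisfy $20W\le R$.

Call $c\in P_t$ *isolated at $t$* if $B(c,r)$ contains at least $j$ points of $P_t$ and $B(c,R)$ contains at most $j$. In that case,
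$$P_t\cap B(c,R)\subseteq B(c,r).\tag{3}$$
These are the places that still need repair. By (3), they are also places where the map can be changed on a large annulus without disturbing any point. The construction has three key points.

**First key point: choosing joints.** We scan time forwards and maintain a set of *current* joints, initially empty. At time $t$, we go through the points $c$ isolated at $t$. If no current joint lies within distance $\ell$ of $c$, we create the joint $(t,c)$, make it current, and retire all other current joints within distance $4W$ of $c$. Distances between joints always refer to their positions.

Let $\mathrm{Last}_t$ be the set of current joints after time $t$. Its members are more than $4W$ apart. We record three further properties.

- **(J1)** Joints with the same time $t$ are more than $R$ apart, and so all belong to $\mathrm{Last}_t$. Otherwise, the first pair violating this would be within distance $r$, by (3), and its second member would not have been created.
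- **(J2)** Every point $c$ isolated at $t$ is within $\ell$ of a member of $\mathrm{Last}_t$. Indeed, a joint within $\ell$ of $c$ can be retired at time $t$ only by a new joint within $4W+\ell$ of $c$. By (3), that new joint is within $r$ of $c$.
- **(J3)** A joint $(t,c)$ is more than $\ell$ from every member of $\mathrm{Last}_{t-1}$. Otherwise, that member would first have been retired by another joint of time $t$, contradicting (J1).

We also look ahead. Take the joints $(s,c)$ with $s>t$ for which no joint $(s',c')$ satisfies $t<s'<s$ and $|c-c'|\le4W$. Discard those within $\ell$ of a member of $\mathrm{Last}_t$, and call the remaining set $\mathrm{Next}_t$. Its members are more than $4W$ apart. By (J3), it contains every joint of time $t+1$.

At time $t$, pair a member of $\mathrm{Last}_t$ with a member of $\mathrm{Next}_t$ if their distance is at most $2W$. Each joint has at most one partner. So $\mathrm{Last}_t\cup\mathrm{Next}_t$ splits into *groups* of one or two joints. The *zone* of a group is the union of the balls of radius $W$ around its members. Distinct groups have disjoint zones.

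**Second key point: modifying the maps.** We define $F'_t$ by induction on $t$, together with an *offset* for each joint $\alpha=(t,c)$:
$$o_\alpha=F'_{t-1}(c)-F_{t-1}(c),\qquad\text{with }o_\alpha=0\text{ if }t=0.$$
We will maintain $|o_\alpha|\le e^\delta G$.

Outside the zones, let $F'_t=F_t$. Each group is treated separately. If it has a member $\alpha\in\mathrm{Last}_t$, we first add to $F_t$ the function
$$x\longmapsto\Big(1-\prod_c\big(1-\chi((x-c)/W)\big)\Big)\,o_\alpha,$$
where $c$ ranges over the positions of the group's members. This function equals $o_\alpha$ near each member and vanishes outside the zone.

Its derivative is $O(G/W)\le\eta\kappa/2$, so (F2) applies. Its second derivative is $O(G/W^2)$. The resulting map therefore has second derivative at most $1/(2KG)$ on the zone. We continue in one of two ways.

*Case 1: the group is a single joint, or a pair at distance greater than $G$.* Perform a surgery of radius $2\ell$ with matrix $I$ at each member. The supports have radius $G/2$ and are disjoint.

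*Case 2: the group is a pair at distance in $(\ell,G]$.* Let $c$ be the position of $\alpha\in\mathrm{Last}_t$, and let $c'$ be that of its partner. Put $y=F_t(c)+o_\alpha$. By a fixed rule, choose $Q\in SO(d)$ such that $Q(c'-c)$ points in the direction of $F_t(c')-y$. If that vector is zero, take $Q=I$. *This is the only use of $d\ge2$.*

Perform a surgery at $c$ of radius $2G$ with matrix $e^\delta Q$. Then perform surgeries of radius $2r$ with matrix $I$ at $c$ and at $c'$. These last two supports have radius $\ell/2$. They are disjoint and lie in $B(c,2G)$, where the map has just been made affine and tight.

We now check the offsets. In Case 1, the value of $F'_t-F_t$ at a member of $\mathrm{Next}_t$ is $0$ or $o_\alpha$. In Case 2, $F'_t(c')$ is reached by travelling the distance $e^\delta|c'-c|$ from $y$ towards $F_t(c')$, possibly overshooting. Since $|F_t(c')-y|\le e^\delta|c'-c|+|o_\alpha|$, we get
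$$|F'_t(c')-F_t(c')|=\Big|\,|F_t(c')-y|-e^\delta|c'-c|\,\Big|\le\max(|o_\alpha|,e^\delta G).$$
Thus the offsets stay bounded, however long the sequence is.

Every point of space undergoes at most one addition and two surgeries. So $F'_t$ is $(\delta+3\eta,\kappa/32)$-regular, with $\|D^2F'_t\|\le1/r$. Both $F_t$ and $F'_t$ are $3$-Lipschitz, and they agree on the boundary of each zone. Every point of a zone is within $2W$ of that boundary, so $|F'_t-F_t|\le12W\le R$.

The construction also gives the following.

- **(P1)** If $c$ is the position of any member of a group, then $F'_t(z)=F'_t(c)+z-c$ on $B(c,2r)$.
- **(P2)** If $\alpha\in\mathrm{Last}_t$ has position $c$, then $F'_t(c)=F_t(c)+o_\alpha$, and $F'_t$ is $(\delta+3\eta)$-tight on $B(c,2\ell)$.

**Third key point: verifying (S1) and (S2).** For (S2), suppose that $x\in P_t$ and that $B(x,r)$ contains at least $j$ points of $P_t$.

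If $x$ is isolated at $t$, tightness on $B(x,r)$ follows from (J2) and (P2). Otherwise, $B(x,R)$ contains at least $j+1$ points of $P_t$, so $F_t$ is $\delta$-tight on it. This ball contains every zone that meets $B(x,r)$. By (F2) and part 4 of Lemma 1, $F'_t$ is $(\delta+3\eta)$-tight on $B(x,r)$.

For (S1), let $x\in P_{t-1}\cap P_t$. We know that $F_{t-1}=F_t$ on $B(x,R)$.

Suppose first that some joint $\alpha=(t,c)$ has $|x-c|\le R$. Then $|x-c|\le r$ by (3). This joint belongs to both $\mathrm{Next}_{t-1}$ and $\mathrm{Last}_t$, and
$$F'_{t-1}(c)=F_{t-1}(c)+o_\alpha=F_t(c)+o_\alpha=F'_t(c).$$
By (P1), the two maps agree on $B(c,2r)$, which contains $B(x,r)$.

Suppose now that there is no such joint. Then $\mathrm{Last}_{t-1}$ and $\mathrm{Last}_t$ have the same members in $B(x,16W)$. Likewise, $\mathrm{Next}_{t-1}$ and $\mathrm{Next}_t$ have the same members in $B(x,15W)$. The groups whose zones meet $B(x,r)$ are therefore the same at both times. Their zones lie in $B(x,R)$, so the same operations are applied to the same data. Again $F'_{t-1}=F'_t$ on $B(x,r)$. ∎

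**Lemma 3 (shrinking).** *Let $d\ge2$, and put $p=C_3n$ for a sufficiently large absolute constant $C_3\ge2$. For all $M\ge2$ and $0<\varepsilon\le1$, there are maps $f_t:P_t\to\mathbb R^d$ that agree on consecutive intersections, satisfy (1) with $r=1$, and obey*
$$|f_t(x)-x/M|\le e^{p^2/\varepsilon}M^p.$$

**Proof:** Put $\eta=\varepsilon/(3n)$ and $K=(8\cdot32^nMe^{1/\eta})^{C_1}$. The maps $F_t(x)=x/M$ form an $(n+1)$-scheme with parameters $(0,1/M,K^{5n})$, because (S2) is vacuous.

Applying Lemma 2 $n$ times gives a $1$-scheme with parameters $(\varepsilon,32^{-n}/M,1)$. Restrict its maps to the sets $P_t$. Agreement follows from (S1), and (1) follows from (S2) and (F1). The total displacement is at most
$$\sum_{i=1}^nK^{5i}\le2K^{5n}=e^{O(n^2/\varepsilon)}M^{O(n)}.\qquad∎$$

**Proof of Theorem 1:** By scaling, assume $r=1$. First let the sequence be finite, and put $L_0=16p^3/\varepsilon$.

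Suppose that all its points lie in $B(0,e^L)$, where $L\ge L_0$. Apply Lemma 3 with $M=e^{L/(2p)}$ and with $4p^2/L$ in place of $\varepsilon$. The new points have norm at most
$$e^{L(1-1/(2p))}+e^{3L/4}\le e^{L(1-1/(4p))}.$$
Replace $L$ by $L(1-1/(4p))$, and repeat on the new sequence until $L<L_0$.

Composition preserves agreement on consecutive intersections. It also preserves (1), with the exponents added. These exponents form a geometric progression whose largest term is at most $4p^2/L_0$. Their sum is at most $4p\cdot4p^2/L_0=\varepsilon$. The final radius is at most $e^{L_0}$, as required.

For an infinite sequence, apply this to every finite prefix. There are countably many values $f_t(x)$, all in one compact ball, and each required condition is closed. A diagonal subsequence therefore converges to the desired maps. ∎

## 5 The emptiness problem for linear time in dimension at least two

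**Theorem 2.** *Fix $d\ge2$ and $k=1$. The input is an alternating Büchi automaton $\mathcal A$ with distance constraints, whose constants are in binary, and an integer $N\ge1$ in unary. Put $\theta=1+1/N$.*

1. *The $\theta$-emptiness problem is solvable in polynomial space, and it is PSPACE-hard.*
2. *If $\mathcal A$ is nonempty, then $\mathcal A^\theta$ accepts an ultimately periodic input with rational coordinates.*

**Proof:** Let $\mathcal A$ have $m$ features and chains with at most $h$ directions. Let $r$ and $\mu$ be its largest and smallest positive finite constants. If there are none, take $r=\mu=1$.

Suppose that $\mathcal A$ accepts an input. Let $P_t$ consist of the values of all features at times $t,\dots,t+h$. Apply Theorem 1 with $n=m(h+1)$ and $\varepsilon=1/(6N)$.

The value of a feature at time $s$ belongs to each $P_t$ with $\max(0,s-h)\le t\le s$. These indices are consecutive, so the corresponding maps give it the same image. Replace the value by this image. The two arguments of any constraint lie in a common $P_t$. By (1), a distance that lay in $[a,b]$ now lies in
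$$\Big[a\big(1-\tfrac1{6N}\big),\ b\big(1+\tfrac1{3N}\big)\Big].$$

Round all coordinates, by a fixed rule, to the nearest multiple of $\mu/(8Nd)$. Equal points stay equal, and distances change by at most $\mu/(8N)$. Since $1/\theta\le1-1/(2N)$, every constraint that was true now satisfies its $\theta$-relaxation. The same run therefore accepts the new input in $\mathcal A^\theta$.

All values of the new input lie in a finite grid $Z$, of mesh $\mu/(8Nd)$ and radius at most $re^{6Cn^3N}+\mu$. A point of $Z$ has polynomially many bits.

The algorithm tests whether $\mathcal A^\theta$ accepts some input with values in $Z$. If it does, the algorithm reports that $\mathcal A^\theta$ is nonempty. Otherwise it reports that $\mathcal A$ is empty, which we have just justified.

For the test, use the Miyano–Hayashi construction [20], which replaces an alternating Büchi automaton by a nondeterministic one whose states are pairs of sets of states. Store such a pair together with a window of $h+1$ snapshots over $Z$. This gives a finite Büchi graph with vertices of polynomial size. Its edges can be checked in polynomial space, because squared distances are rational.

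Guessing a path to an accepting cycle takes nondeterministic polynomial space, and Savitch's theorem makes this deterministic. The path and cycle also give the input claimed in part 2.

For hardness, simulate a Turing machine with a binary tape of polynomial length. Keep two features constant and at distance at least $1$. Use one more feature for each tape cell, equal to one of those two. The states store the machine's state and head position. Cells are read, written and preserved by the predicate $[0,0]$. Every relaxation of this automaton is nonempty exactly when the machine accepts. ∎

The theorem covers every rational $\theta>1$, by taking $N$ large enough. It also covers linear temporal logic with positive occurrences of distance constraints, through the standard translation into alternating automata. Finally, it yields metric domains with a decidable *exact* emptiness problem.

**Corollary 1.** *Fix $d\ge2$ and $k=1$. For all real $\theta>1$ outside a countable set, exact emptiness of $\mathcal A^\theta$ is decidable from $\mathcal A$ and an oracle for approximations of $\theta$. Every open subinterval of $(1,\infty)$ contains a computable $\theta$ for which it is decidable outright.*

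**Proof:** Let $\tau(\mathcal A)$ be the supremum of $1/\theta$ over those $\theta\ge1$ for which $\mathcal A^\theta$ is nonempty. Put $\tau(\mathcal A)=0$ if there is no such $\theta$.

For rational $q\in(0,1]$, Theorem 2 applied to $\mathcal A^{1/q}$ certifies that $\tau(\mathcal A)\le q$ or that $\tau(\mathcal A)\ge q/(1+1/N)$. Hence the reals $\tau(\mathcal A)$ are uniformly computable.

Suppose that $1/\theta$ differs from all of them. Then $\mathcal A^\theta$ is nonempty exactly when $1/\theta<\tau(\mathcal A)$, and approximating both numbers settles this comparison. Cantor's nested-interval construction is effective, so it gives a computable such $\theta$ in any open interval. ∎

## 6 The emptiness problem on the line, on trees and with a compass

**Theorem 3.** *Fix $d\ge1$, $k\ge1$ and a rational $\theta\ge1$. In each of the following cases, no algorithm solves the $\theta$-emptiness problem, even for nondeterministic automata:*

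- *(a) $d=1$ and $k=1$;*
- *(b) $k\ge2$;*
- *(c) $k=1$, and a fixed compass is added to the domain;*
- *(d) $k=1$ and $\theta=1$.*

Case (d) is the expected consequence of exact counters, and is included for completeness. In all four cases, we show that an automaton can measure a distance up to a constant factor, and that this suffices to count exactly.

Features that a step does not update are copied to all successors by $[0,0]$. Unless stated otherwise, all successors receive the same state. Subroutines with disjoint auxiliary features can therefore be suspended and interleaved.

**Definition 9 (ruler).** A *register* is a pair of features $(x,y)$. A *ruler* is a subroutine that starts on a register, performs some number $N\ge1$ of *ticks*, and stops without changing the register. There must be a unit vector $\xi$ and a constant $E\ge2$ such that:

- **(R1)** if $y=x+N\xi$, the unrelaxed subroutine can perform exactly $N$ ticks on every branch;
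- **(R2)** in every run of the $\theta$-relaxed subroutine, directions can be chosen from the values seen so far so that, if it stops after $N$ ticks, then $N/E\le|x-y|\le EN$.

The ruler for trees needs one geometric fact.

**Lemma 4 (surrounding).** *Let $m>2\theta^2d+\theta+2$ be an integer, and let $V=\{-m,\dots,m\}^d$. Suppose that $f:V\to\mathbb R^d$ satisfies*
$$\|v-v'\|_\infty/\theta\le|f(v)-f(v')|\le\theta\|v-v'\|_1.$$
*Then, for every unit vector $u$, some $v\in V$ has $\langle f(v)-f(0),u\rangle\ge1$.*

**Proof:** Extend $f$ to $[-m,m]^d$ by multilinear interpolation on unit cells. The value at any point is a convex combination of the values at the corners of its cell, and is within $\theta d$ of each of them. Hence $|f(z)-f(z')|>1$ whenever $\|z-z'\|_\infty\ge m$.

It follows that the maps
$$z\longmapsto f(z)-f(-sz)-(1-s)u,\qquad0\le s\le1,$$
have no zero on the boundary of the cube. For $s=1$ the map is odd, so its Brouwer degree is odd by Borsuk's theorem [3]. Thus the map for $s=0$ has a zero. So $f(0)+u$ lies in the convex hull of $f(V)$. ∎

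**Lemma 5.** *A ruler exists in each case of Theorem 3.*

**Proof:** *Case (a).* Fix an integer $m>\theta^2$. The ruler guesses points $x=z_0,z_1,\dots,z_{Nm}=y$, producing $m$ new points per tick and remembering the last $m+1$. It requires
$$|z_{i+1}-z_i|\le1/m,\qquad|z_{i+m}-z_i|\ge1.$$
Equal steps give (R1). After relaxation, the real numbers $z_{i+m}-z_i$ have absolute value at least $1/\theta$. Consecutive ones differ by at most $2\theta/m<2/\theta$, so they all have the same sign. Therefore $N/\theta\le|x-y|\le\theta N$.

*Case (d).* Use the same ruler with $m=2$. Equality in the triangle inequality forces all steps to be the same vector. Hence $|x-y|=N$.

*Case (c).* Walk from $x$ to $y$, taking in each tick one step of length $1$ that belongs to $\Gamma$. A unit vector $\xi\in\Gamma$ gives (R1). After relaxation, $\gamma N/\theta\le|x-y|\le\theta N$.

*Case (b).* A first feature walks from $x$ to $y$ by one step of length at most $1$ per tick. After relaxation, this gives $|x-y|\le\theta N$.

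A second feature $z$ also starts at $x$. Take $m$ and $V$ from Lemma 4, and put $h=1/(2\theta^3m^2d^2)$. In each tick, the ruler checks that $|z-y|\ge1/2$. It then guesses points $(w_v)_{v\in V}$ with $w_0=z$ and
$$h\|v-v'\|_\infty\le|w_v-w_{v'}|\le h\|v-v'\|_1.$$
Using several levels of the tree, it creates a branch for every $v\in V$, on which it sets $z:=w_v$.

For (R1), take $w_v=z+hv$. On every branch, $z$ moves by at most $1/2$ per tick, so all checks succeed.

For (R2), let $D=|z-y|$, which is at least $1/(2\theta)$. By Lemma 4, some $w_v-z$ has component at least $h$ in the direction of $y-z$. For this $v$,
$$|w_v-y|^2\le D^2-2Dh+(\theta hmd)^2\le D^2-Dh\le(D-h/2)^2.$$
Following this branch in every tick gives $|x-y|\ge Nh/2$. ∎

**Proof of Theorem 3:** The *size* of a register $(x,y)$ is $\log_2|x-y|$. Put $c=3\log_2E$. In a relaxed run, we always follow the directions supplied by (R2). Rulers give two tests on sizes.

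- *Comparison of $X$ with $Y$.* Run two rulers in lockstep, and require the first to stop no later than the second. Passing the relaxed test implies $X\le Y+c$.
- *Doubling from $X$ to $Y$.* Run an outer ruler on the first register. For each of its ticks, run a complete inner ruler on the same register. Match all the inner ticks, one for one, with the ticks of a single ruler on the second register. Passing the relaxed test implies $|Y-2X|\le c$.

Suppose that the registers point in the direction $\xi$ and have nonnegative integer sizes. Then, by (R1), the unrelaxed tests can be passed when $X\le Y$ and when $Y=2X$, respectively.

To *double* a register, guess a new register, apply the doubling test, and copy the new register into the old one.

We reduce from the halting problem for two-counter machines [21]. Use three registers $T,U_1,U_2$ that initially hold the same pair of points. Require their distance to be at least $2^L$, for an integer $L>4c+\log_2\theta$. Even after relaxation, their common initial size $X_0$ exceeds $4c$.

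After $i$ doublings, the size of a register differs from $2^iX_0$ by at most $(2^i-1)c$. If $i>j$, a register doubled $i$ times therefore exceeds one doubled $j$ times by at least
$$2^j\big(2(X_0-c)-(X_0+c)\big)\ge X_0-3c>c.$$
So a successful comparison proves the exact inequality between the numbers of doublings.

Represent counter $1$ by the number of doublings of $U_1$ minus that of $T$. Its operations are as follows.

- To increment it, double $U_1$.
- To decrement it, double $T$ and $U_2$, and then compare $T$ with $U_1$. This checks that the result is nonnegative.
- To test it for zero, compare $U_1$ with $T$.

Counter $2$ is symmetric. The only accepting state is a sink entered when the machine halts. Call the resulting automaton $\mathcal A$.

If the machine halts, start with size $L$ and double exactly. This gives an accepting run of $\mathcal A$. Conversely, in an accepting run of $\mathcal A^\theta$, the branch supplied by (R2) reaches the sink and describes a correct halting computation. Thus $\mathcal A$ and $\mathcal A^\theta$ are both nonempty if the machine halts, and both empty otherwise. ∎

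## 7 Conclusion and future work

For automata with Euclidean distance constraints and any rational tolerance $\theta>1$, the $\theta$-emptiness problem is decidable exactly when time is linear and the dimension is at least two. In that case, a small tolerance lets every long journey be bent back on itself. A line leaves no room to turn, a compass detects the turn, and on a tree some branch can always keep its course.

Two questions remain open here. The first is whether the radius in Theorem 1 can be made polynomial in $1/\varepsilon$ for fixed $n$. The second is how far the method extends to other constraints that are invariant under rigid motions, such as relative orientation and contact between rigid bodies. A positive answer would connect it with the qualitative calculi of [14] and the spatio-temporal logics of [8]. The folding theorem may also have a continuous counterpart within the theory of convex integration [9, 11].

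## References

[1] E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. *LICS*, 2001.

[2] P. Balbiani and J.-F. Condotta. Computational complexity of propositional linear temporal logics based on qualitative spatial or temporal reasoning. *FroCoS*, 2002.

[3] K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.

[4] S. Demri and T. Gu. Robustness of constraint automata for description logics with concrete domains. arXiv:2601.19644, 2026.

[5] S. Demri and K. Quaas. Constraint automata on infinite data trees: from CTL(Z)/CTL\*(Z) to decision procedures. *CONCUR*, 2023.

[6] M. Fränzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. *CSL*, 1999.

[7] S. Gao, J. Avigad and E. M. Clarke. Delta-decidability over the reals. *LICS*, 2012.

[8] D. Gabelaia, R. Kontchakov, A. Kurucz, F. Wolter and M. Zakharyaschev. Combining spatial and temporal logics: expressiveness vs. complexity. *JAIR* 23, 2005.

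[9] M. Gromov. *Partial Differential Relations*. Springer, 1986.

[10] J. Hadamard. Sur les transformations ponctuelles. *Bull. Soc. Math. France* 34, 1906.

[11] Y. Eliashberg and N. Mishachev. *Introduction to the h-Principle*. AMS, 2002.

[12] T. A. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. *HSCC*, 2000.

[13] J. Hopcroft, D. Joseph and S. Whitesides. On the movement of robot arms in 2-dimensional bounded regions. *SIAM J. Comput.* 14, 1985.

[14] A. Isli and A. G. Cohn. A new approach to cyclic ordering of 2D orientations using ternary relation algebras. *Artificial Intelligence* 122, 2000.

[15] A. Isli. Büchi automata augmented with spatial constraints: simulating an alternating with a nondeterministic and deciding the emptiness problem for the latter. arXiv, February 2020.

[16] F. John. Rotation and strain. *Comm. Pure Appl. Math.* 14, 1961.

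[17] N. H. Kuiper. On $C^1$-isometric imbeddings I, II. *Indag. Math.* 17, 1955.

[18] O. Kutz, F. Wolter, H. Sturm, N.-Y. Suzuki and M. Zakharyaschev. Logics of metric spaces. *ACM Trans. Comput. Logic* 4, 2003.

[19] C. Lutz and M. Miličić. A tableau algorithm for description logics with concrete domains and general TBoxes. *J. Automated Reasoning* 38, 2007.

[20] S. Miyano and T. Hayashi. Alternating finite automata on ω-words. *Theoret. Comput. Sci.* 32, 1984.

[21] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[22] J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60, 1954.

[23] S. Razzaque, Z. Kohn and M. C. Whitton. Redirected walking. *Eurographics*, 2001.
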